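# Extensive memory from zero-point fluctuations in a vector Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a vector Hopfield network whose memories are protected only because its spins are quantum. Random binary patterns lie along two perpendicular axes and are encoded by the projection rule. At zero temperature the classical network has capacity zero. The quantum network has positive capacity for every spin $S\ge1/2$, and this capacity tends to the planar maximum of two patterns per spin as $S\to\infty$. At small load, the barrier around each of the $p$ patterns is $(\sqrt2-1)p/4S$ to leading order. In that regime, no projection network with delocalized planar patterns can give a higher barrier to both members of a perpendicular pair. The proofs use neither replicas nor the static approximation.

---

**Introduction:** A Hopfield network [1] keeps a memory by surrounding it with an energy barrier. For classical three-dimensional unit spins, the Hebb rule is predicted to store about $0.05$ isotropic random patterns per spin [2]. Barney, Bhattacharjee, Galitski, Agarwal and Martin [3] replaced these spins by Pauli operators. Within the replica-symmetric static approximation they found higher retrieval temperatures, which they interpreted as quantum order by disorder [4]. At zero temperature, however, their quantum and classical capacities coincide. This leaves open how much zero-point fluctuations can contribute to storage.

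Other routes to a larger capacity change the neurons or the interactions. Galitski's $SU(d)$ networks gain capacity already classically [5], and the entangled memories of Hu, Agarwal and Martin use four-spin couplings [6]. The closest classical precedent for our setting is the oscillator network with binary patterns. There the exact patterns are unstable [7], and a second-harmonic coupling is added to stabilize them [8]. Rigorous work treats the transverse-field Hopfield model [9], and order by disorder in lattice models with large spin at positive temperature [10].

Here we show that zero-point fluctuations can supply the entire zero-temperature capacity. We keep the quantization and pairwise interactions of Ref. [3], but use a different pattern ensemble and the projection rule [11]. We determine the retrieval landscape at small load, including for qubits, and show that it is extremal among delocalized planar projection networks holding perpendicular patterns. To our knowledge, this is the first proof of an extensive associative memory created by quantum order by disorder.

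**Model:** Take $N$ spins of size $S$, and set $\sigma_i=\vec S_i/S$ and $\hbar=1/S$. A *configuration* $s$ is a list of $N$ unit vectors. It is *planar* if they all lie in the $xy$ plane.

Let $\xi^1,\dots,\xi^p$ be linearly independent planar configurations. Let $\Pi$ project onto their span, and let $u^1,\dots,u^p$ be an orthonormal basis of the span. The projection rule gives

$$H=-\tfrac12W,\qquad W=\sum_{i,j}\sigma_i\cdot\Pi_{ij}\sigma_j=\sum_\mu A_\mu^2,\qquad A_\mu=\sum_iu_i^\mu\cdot\sigma_i.\tag{1}$$

For orthogonal patterns and $S=1/2$, this is the Hamiltonian of Ref. [3] up to a constant. The classical network has energy $-\frac12|\Pi s|^2$.

Write $\alpha=p/N\le2$ and $\kappa=\alpha/S$. The patterns are *delocalized* if $\sum_\mu|u_i^\mu|^2\le2\alpha$ at every site. Orthogonal patterns always have this property.

The overlap with a pattern $\xi$ is $m=N^{-1}\sum_i\xi_i\cdot\sigma_i$, with classical value $m(s)$. Let $E_\delta(m_0)$ be the lowest energy of a state in the spectral subspace $|m-m_0|\le\delta$. Classically, the minimum is over configurations in this window. Following Newman's barrier criterion [12], we call $\xi$ *stored* if

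$$E_\delta(m_0)\ge E_\delta(1)+cN\tag{2}$$

for some $m_0\in(0,1)$ and $\delta,c>0$ independent of $N$.

Our example is the **crossed ensemble**. Half of the patterns are $\xi_i^\mu=\eta_i^\mu\hat x$ and half are $\xi_i^\mu=\eta_i^\mu\hat y$, with independent uniform signs $\eta_i^\mu$. It may be viewed as a Hopfield version of the quantum compass model [13]. "With high probability" refers to $N\to\infty$ at fixed $S$ and fixed limiting load. The *capacity* $\alpha_c(S)$ is the largest load below which all patterns are stored with high probability at every positive load.

Call two configurations *perpendicular* if $\xi_i\cdot\zeta_i=0$ at every site. They are then joined by the configurations

$$s(\theta)=\xi\cos\theta+\zeta\sin\theta,\qquad m(s(\theta))=\cos\theta.\tag{3}$$

If both are patterns, every $s(\theta)$ is a classical ground state. In the crossed ensemble every pattern has a perpendicular partner. Hence $E_\delta(m_0)=-N/2$ for all $m_0$, and **the classical capacity is zero**.

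No other quadratic learning rule makes these patterns strict classical minima. On the circle (3), any quadratic form equals $c_0+c_1\cos2\theta+c_2\sin2\theta$, which cannot have strict local minima at both $0$ and $\pi/2$.

**Zero-point energy:** Define the $N\times p$ matrix $U(s)_{i\mu}=u_i^\mu\cdot s_i$, and put $M(s)=U(s)^TU(s)$. The sum of its singular values is $\|U(s)\|_1=\operatorname{Tr}\sqrt{M(s)}$. Perpendicular planar configurations satisfy

$$M(s)+M(s')=1.\tag{4}$$

The spin-wave energy of a planar configuration is

$$\mathcal E(s)=-\frac N2-\frac\hbar2\big(p-\|U(s)\|_1\big).\tag{5}$$

The next two bounds justify this expression uniformly in $N$ and $S$. Their small parameter is $\kappa$, so they apply both to qubits at small load and to large spins at any load.

**Proposition 1.** *Suppose the patterns are planar and delocalized, and $\kappa\le1$. Let $f$ be a real polynomial. There is a planar configuration $s$ with $|s-\Pi s|^2\le C\kappa^{10/11}N$ such that, as operators,*

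$$H-\hbar p\,f(m)\ \ge\ \mathcal E(s)-\hbar p\,f(m(s))-C\kappa^{1/11}\hbar p.\tag{6}$$

*The constant $C$ depends only on $f$.*

**Proposition 2.** *Suppose the patterns are planar and delocalized. Let $\delta>0$, and let $\kappa$ be small enough in terms of $\delta$. Every configuration $s$ in the span of the patterns satisfies*

$$E_\delta(m(s))\le\mathcal E(s)+C_\delta\,\kappa^{1/3}\hbar p.\tag{7}$$

The proofs are in Secs. I and II of the Supplemental Material.

**Retrieval landscape:** For the crossed ensemble, choose the basis $u^\mu$ separately along each axis. Write a planar configuration as $s_i=(x_i,y_i)$, and set $w=N^{-1}\sum_ix_i^2$. Let $M_0$ equal $w$ times the identity on the $x$ block and $1-w$ times the identity on the $y$ block. Define

$$a=\frac\alpha2,\qquad E_*=-\frac N2-\frac{p}{4S},\qquad g(m)=|m|+\sqrt{1-m^2}-1.$$

The following facts about the patterns are proved in Sec. III.

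**Lemma 3.** *Consider the crossed ensemble with $0<\alpha\le\alpha_1<2$. With high probability the patterns are linearly independent and delocalized. The following also hold with high probability, uniformly over patterns and planar configurations.*

*(i) Up to errors $o(N)$,*
$$\operatorname{Tr}M=aN,\qquad\operatorname{Tr}(M-M^2)=2a(1-a)w(1-w)N,\qquad\|M-M_0\|_F^2=2a^2w(1-w)N.$$

*(ii) There are $\delta,c>0$, depending only on $\alpha_1$, such that $|s-\Pi s|^2\le cN$ and $m(s)\in[1-5\delta,1-\delta]$ imply $w(1-w)\ge c$.*

*(iii) For every $\varepsilon>0$ there is $c>0$ such that $\alpha\le c$ and $|s-\Pi s|^2\le cN$ imply $g(m(s))\le g(\sqrt w)+\varepsilon$.*

**Theorem 4.** *Fix $\varepsilon>0$ and then a sufficiently small $\delta>0$. There is $\alpha_0>0$ such that, for every $S\ge1/2$ and $0<\alpha<\alpha_0$, the crossed ensemble satisfies with high probability*

$$\Big|E_\delta(m_0)-E_*-\frac p{4S}\,g(m_0)\Big|\le\frac{\varepsilon p}S\tag{8}$$

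*for every pattern and every $m_0\in[-1,1]$. Moreover, $H\ge E_*-\varepsilon p/S$.*

*Proof.* Order the eigenvalues $\lambda_k$ of $M$ and $\lambda_k^0$ of $M_0$. The inequalities of Hölder and Hoffman–Wielandt, with Lemma 3(i), give

$$\big|\operatorname{Tr}\sqrt M-\operatorname{Tr}\sqrt{M_0}\big|\le\sum_k|\lambda_k-\lambda_k^0|^{1/2}\le p^{3/4}\|M-M_0\|_F^{1/2}\le C\alpha^{1/4}p.$$

Therefore every planar configuration obeys

$$\mathcal E(s)=E_*+\tfrac14\hbar p\,\big[g(\sqrt w)+O(\alpha^{1/4})\big].\tag{9}$$

On the circle (3) we have $g(\sqrt w)=g(m)$, so Proposition 2 gives the upper bound in (8).

For the lower bound, choose a polynomial $f$ within $\varepsilon/10$ of $g/4$ on $[-1,1]$. Since $\kappa\le2\alpha$, Lemma 3(iii) applies to the configuration from Proposition 1 once $\alpha_0$ is small. Equations (6) and (9) then give

$$H\ge E_*+\tfrac14\hbar p\,g(m)-\tfrac12\varepsilon\hbar p.$$

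Both remaining claims follow, because $g$ is nonnegative and uniformly continuous. ∎

The maximum of $g$ is $\sqrt2-1$, attained at $m=1/\sqrt2$. To leading order the barrier is therefore $(\sqrt2-1)p/4S$, or about $0.207\,p$ for qubits. To the same accuracy, the memories have the ground-state energy.

**Capacity:** Large spins extend storage to almost the full dimension of the pattern space.

**Theorem 5.** *For the crossed ensemble with the projection rule,*

$$\inf_{1/2\le S<\infty}\alpha_c(S)>0,\qquad\lim_{S\to\infty}\alpha_c(S)=2,$$

*whereas the classical capacity is zero.*

*Proof.* The classical claim was shown above, and the first quantum claim follows from Theorem 4.

Fix $\alpha_1<2$ and let $0<\alpha\le\alpha_1$. For $0\le\lambda\le1$ we have $\sqrt\lambda\ge\lambda+\frac12\lambda(1-\lambda)$. Lemma 3(i) then gives

$$\mathcal E(s)\ge E_*+\tfrac14\hbar p\,(1-a)\,w(1-w)-o(N).\tag{10}$$

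Take $\delta,c$ from Lemma 3(ii), and put $c'=(1-\alpha_1/2)c/4$. Choose a polynomial $f$ on $[-1,1]$ such that

- $f\le c'$ everywhere;
- $f\le0$ outside $[1-5\delta,1-\delta]$;
- $f\ge c'/2$ on $[1-4\delta,1-2\delta]$.

Since $\kappa\le2/S$, Lemma 3(ii) applies to the configuration from Proposition 1 when $S$ is large. By (10), that configuration has $\mathcal E(s)-\hbar pf(m(s))\ge E_*-o(N)$. Hence

$$E_\delta(1-3\delta)\ge E_*+\big(\tfrac12c'-C\kappa^{1/11}\big)\hbar p-o(N).$$

At a pattern, $M$ is a projector of rank $p/2$, so $\mathcal E=E_*$. Proposition 2 gives $E_\delta(1)\le E_*+C_\delta\kappa^{1/3}\hbar p$. Thus (2) holds for all $S$ above a threshold depending only on $\alpha_1$. ∎

The limits $N\to\infty$ and $S\to\infty$ therefore do not commute. The barrier per spin vanishes as $1/S$, while the range of loads that it protects approaches the maximum.

**Optimality:** Other planar patterns cannot improve the profile $g$ for a perpendicular pair.

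**Theorem 6.** *Fix $\varepsilon>0$, then a sufficiently small $\delta>0$, and let $\kappa$ be sufficiently small. Consider any network (1) with delocalized planar patterns. Of any two perpendicular patterns, at least one satisfies*

$$E_\delta(m_0)-E_\delta(1)\le\frac p{4S}\,g(m_0)+\frac{\varepsilon p}S\qquad\text{for all }m_0\in[0,1].$$

*Proof.* The function $e(s)=\|U(s)\|_1/p$ is a seminorm. For perpendicular planar configurations, (4) shows that $e(s)+e(s')$ is an average of numbers $\sqrt\lambda+\sqrt{1-\lambda}$. It therefore lies in $[1,\sqrt2]$.

Label the pair so that $e(\xi)\ge e(\zeta)$, which forces $e(\xi)\ge1/2$. The configurations $(\xi\pm\zeta)/\sqrt2$ are also perpendicular. Reversing $\zeta$ if necessary, we may thus assume $e(\xi+\zeta)\le1$. For $0\le\theta\le\pi/2$, the triangle inequality gives

$$e(s(\theta))-e(\xi)\le\min(\cos\theta,\sin\theta)-\big(1-|\cos\theta-\sin\theta|\big)e(\xi)\le\tfrac12g(\cos\theta).$$

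By Proposition 2,
$$E_\delta(m_0)\le\mathcal E(\xi)+\hbar p\big[\tfrac14g(m_0)+C_\delta\kappa^{1/3}\big].$$

It remains to bound $E_\delta(1)$ from below. Delocalization gives
$$\|U(s-\xi)\|_1\le\sqrt{2\alpha p}\,|s-\xi|=2p\sqrt{1-m(s)}.$$
Hence $\mathcal E(s)\ge\mathcal E(\xi)-\hbar p\sqrt{1-m(s)}$. Proposition 1 with $f(m)=(m-1)/\sqrt\delta$ now yields
$$E_\delta(1)\ge\mathcal E(\xi)-\big(2\sqrt\delta+C_\delta\kappa^{1/11}\big)\hbar p.$$
Subtracting proves the claim. ∎

**Interpretation:** Equation (5) adds the norm $\|U(s)\|_1$ to a flat classical valley. In the crossed ensemble the squared singular values of $U$ have an essentially fixed sum. Their first powers then have the smallest sum when each is zero or one, as happens at the patterns. Physically, retrieving an $x$ pattern makes all $p/2$ collective modes along $y$ soft, which lowers the zero-point energy. The other memories thus protect the retrieved one. This realizes the mechanism proposed in Ref. [3], including its growth with load at small $\alpha$.

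The entropy of any state is at most $N\ln(2S+1)$, so the quantum barriers remain extensive free-energy barriers at sufficiently small positive temperature. Our comparison with the classical network concerns zero temperature only. Thermal fluctuations may create entropic barriers in the classical network, and we have not studied these.

Theorems 4 and 5 do not address the isotropic ensemble of Ref. [3]. The effect does occur for its Hebbian Hamiltonian: Sec. III gives explicit orthogonal patterns with the landscape (8), although there $p$ grows only as $N^{1/4}$.

---

# Supplemental Material

For a planar configuration $s$, put $t_i=\hat z\times s_i$. Let $R_i,T_i,Z_i$ be the components of $\sigma_i$ along $s_i,t_i,\hat z$. They satisfy $[T_i,Z_i]=i\hbar R_i$ and its cyclic permutations, and $R_i^2+T_i^2+Z_i^2=1+\hbar\le3$. In particular, $W\le3N$.

Define the $N\times N$ matrix $K=1-U(t)U(t)^T$. By (4), $1-K$ has the same nonzero eigenvalues as $1-M(s)$. Together with delocalization, this gives

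$$0\le K\le1,\qquad(1-K)_{ii}\le2\alpha,\qquad\operatorname{Tr}(1-\sqrt K)=p-\|U(s)\|_1.\tag{S1}$$

## I. LOWER BOUND ON THE ENERGY

We prove Proposition 1. We penalize collective fluctuations, as in the approximating-Hamiltonian method [14]. We then test the optimizer with a weak measurement, an idea related to the use of measurements to remove correlations in Ref. [15].

Let $F=2\hbar pf(m)$. For a unit vector $\psi$, write $\bar A_\mu=\langle A_\mu\rangle$ and $v=\sum_\mu\operatorname{Var}A_\mu$. All covariances are symmetrized. Define

$$\phi(\epsilon)=\max_\psi\big[\langle W+F\rangle-\epsilon v\big],\qquad0\le\epsilon\le1.$$

We must bound the largest eigenvalue $\phi(0)$.

**Stability under measurement.** Let $\psi$ be a maximizer for some $\epsilon>0$, and set
$$B=(1-\epsilon)W+2\epsilon\sum_\mu\bar A_\mu A_\mu+F.$$
At any other state $\psi'$, the functional equals
$$\langle B\rangle_{\psi'}-\epsilon|\bar A|^2+\epsilon\,|\langle A\rangle_{\psi'}-\bar A|^2.$$

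Let $O$ be Hermitian, shifted so that $\langle O\rangle=0$. Measure with the two Kraus operators $(\cos\tau O\pm\sin\tau O)/\sqrt2$. The outcomes shift $\langle A_\mu\rangle$ by $\pm2\tau\operatorname{Cov}(A_\mu,O)$ to first order in $\tau$. On average they shift $\langle B\rangle$ by $-\frac12\tau^2\langle[O,[O,B]]\rangle$ to second order. Neither outcome can improve on $\psi$, so

$$8\epsilon\sum_\mu\operatorname{Cov}(A_\mu,O)^2\le\langle[O,[O,B]]\rangle.\tag{S2}$$

For $O=\sum_io_i\cdot\sigma_i$, the commutation relations give

$$[O,[O,A_\mu]]=\hbar^2\sum_iu_i^\mu\cdot\big(|o_i|^2-o_io_i^T\big)\sigma_i.$$

Also $[O,[O,A_\mu^2]]\le\{A_\mu,[O,[O,A_\mu]]\}$, because the omitted term $2[O,A_\mu]^2$ is negative semidefinite. Both $\|[O,m]\|^2$ and $\|[O,[O,m]]\|$ are at most $\hbar^2|o|^2/N$. The Leibniz rule therefore gives $\|[O,[O,F]]\|\le C\hbar^2\kappa|o|^2$.

Choose an orthogonal projector $\Theta_i$ on the plane at each site. Define

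$$o_i^\nu=\Theta_iu_i^\nu,\qquad O_\nu=\sum_io_i^\nu\cdot\sigma_i,\qquad L_i=\sum_\nu\big(|o_i^\nu|^2-o_i^\nu o_i^{\nu T}\big),$$
$$h_i=\sum_\mu u_i^\mu\big[(1-\epsilon)A_\mu+\epsilon\bar A_\mu\big].$$

Sum (S2) over the $O_\nu$ and apply Cauchy–Schwarz:

$$\Big(\sum_\mu\operatorname{Cov}(A_\mu,O_\mu)\Big)^2\le\frac{C\hbar^2p}\epsilon\Big(\kappa p+\sum_i|\langle h_i\cdot L_i\sigma_i\rangle|\Big).\tag{S3}$$

Here $0\le L_i\le2\alpha$, $\sum_i\langle|h_i|^2\rangle\le3N$ and $\sum_i\operatorname{Var}h_i\le v$. In particular, any set $D$ of sites contributes at most

$$\sum_{i\in D}|\langle h_i\cdot L_i\sigma_i\rangle|\le6\alpha\sqrt{N|D|}.\tag{S4}$$

**Selection of a configuration.** Taking $\Theta_i=1$ in (S3) gives $v\le C\hbar p/\sqrt\epsilon$. The function $\phi$ is convex and Lipschitz, with derivative $-v$ almost everywhere. Integration gives

$$\phi(0)\le\phi(\epsilon)+C\sqrt\epsilon\,\hbar p\le\langle W+F\rangle+C\sqrt\epsilon\,\hbar p.\tag{S5}$$

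From now on take $\epsilon=\kappa^{2/11}$. Since $\hbar p=\kappa N$, we have $v\le C\epsilon^5N$.

Write the planar part of $\langle\sigma_i\rangle$ as $r_is_i$, with $0\le r_i\le1$ and $|s_i|=1$. This defines $s$, and $\langle W\rangle=|\Pi(rs)|^2+v$. Comparison with the coherent state along a pattern gives $\langle W\rangle\ge N-C\hbar p$. Consequently

$$\sum_i(1-r_i^2)+|(1-\Pi)(rs)|^2\le C\epsilon^5N.\tag{S6}$$

It follows that $|s-\Pi s|^2\le C\epsilon^5N=C\kappa^{10/11}N$. Since $\operatorname{Var}m\le v/N$, it also follows that

$$|\langle f(m)\rangle-f(m(s))|\le C\epsilon^{5/2}.\tag{S7}$$

**Removal of longitudinal fluctuations.** Call a site good if $r_i\ge1-\epsilon$, and bad otherwise. By (S6) there are at most $C\epsilon^4N$ bad sites. Use (S3) again, with $\Theta_i=s_is_i^T$ on good sites and $\Theta_i=1$ on bad sites.

By (S4), the bad sites contribute at most $C\epsilon^2p$. On a good site, $h_i\cdot L_i\sigma_i$ equals $(h_i\cdot t_i)T_i$ times a number in $[0,2\alpha]$. Since $\langle T_i\rangle=0$, the good sites contribute at most $2\alpha\sqrt{vN}\le C\epsilon^2p$. Thus
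$$\Big|\sum_\mu\operatorname{Cov}(A_\mu,O_\mu)\Big|\le C\sqrt\epsilon\,\hbar p.$$

Let $\tilde T_i$ equal $T_i$ on good sites and zero elsewhere. Then $A-O=U(t)^T\tilde T$. The inequality $\operatorname{Var}A_\mu\le\operatorname{Var}(A_\mu-O_\mu)+2\operatorname{Cov}(A_\mu,O_\mu)$ gives

$$v\le\langle\tilde T^T(1-K)\tilde T\rangle+C\sqrt\epsilon\,\hbar p.\tag{S8}$$

**The uncertainty relation.** On a good site,
$$(\sqrt K\tilde T)_i^2+Z_i^2\ge\hbar(\sqrt K)_{ii}R_i.$$
The eigenvalues of $1-R_i$ are nonnegative integer multiples of $\hbar$. Hence $(1-R_i)^2\ge\hbar(1-R_i)$, which is equivalent to
$$T_i^2+Z_i^2\le2(1-R_i)+\hbar R_i.$$
Subtract the first inequality from the second and sum over good sites. Using $0\le(\sqrt K)_{ii}\le1$, we obtain

$$\langle\tilde T^T(1-K)\tilde T\rangle\le2\sum_{\rm good}(1-r_i)+\hbar\operatorname{Tr}(1-\sqrt K).$$

Combine this with (S8) and $|\Pi(rs)|^2\le\sum_ir_i^2$:

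$$\langle W\rangle\le N+\sum_{\rm good}(1-r_i)^2+\hbar\operatorname{Tr}(1-\sqrt K)+C\sqrt\epsilon\,\hbar p.$$

By (S6), the sum is at most $C\epsilon^6N=C\sqrt\epsilon\,\hbar p$. Equations (S1), (S5) and (S7) now prove (6), since $\sqrt\epsilon=\kappa^{1/11}$. ∎

## II. TRIAL STATES

We prove Proposition 2 using a unitary version of spin squeezing by measurement and feedback [16]. Set

$$\gamma=\kappa^{1/3},\qquad\Omega=\max(\sqrt K,\gamma),\qquad\Lambda=(\Omega^{-1}-1)^{1/2},$$

where the maximum acts on eigenvalues.

Start from the coherent state with every $R_i=1$. Add $N$ oscillators in their vacuum, with $[q_i,\pi_j]=i\hbar\delta_{ij}$ and $\langle q_i^2\rangle=\langle\pi_i^2\rangle=\hbar/2$. Apply first $\exp(-iZ^T\Lambda q/\hbar)$ and then $\exp(iT^T\Omega\Lambda\pi/\hbar)$. Finally, trace out the oscillators.

In terms of the initial operators, define
$$\varphi=\Lambda q,\qquad\chi=(1-\Omega)Z-\Omega\Lambda\pi,\qquad R_i'=R_i\cos\varphi_i-T_i\sin\varphi_i.$$
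The final Heisenberg operators are exactly

$$T_i^{\rm f}=T_i\cos\varphi_i+R_i\sin\varphi_i,\qquad R_i^{\rm f}=R_i'\cos\chi_i+Z_i\sin\chi_i.$$

Both $R_i'$ and $Z_i$ commute with $\chi_i$. Indeed, $R_i'$ and $Z_i$ are the images of spin operators under the first unitary, while $\chi_i$ is the image of an oscillator operator.

In the initial state,

$$\langle\varphi\varphi^T\rangle=\tfrac\hbar2(\Omega^{-1}-1),\qquad\langle\chi\chi^T\rangle=\langle Z\chi^T\rangle=\tfrac\hbar2(1-\Omega).$$

Since $1-\Omega\le1-K$, Eq. (S1) gives $\langle\varphi_i^2\rangle\le\gamma^2$ and $\langle\chi_i^2\rangle\le\kappa$. Each $\varphi_i$ is Gaussian. Each $\chi_i$ is distributed as a linear combination of independent signs and Gaussians, so $\langle|\chi_i|^3\rangle\le C\kappa^{3/2}$.

**Energy.** Use $(1-R_i')(1-\cos\chi_i)\ge0$, $\cos z\ge1-z^2/2$ and $|\sin z-z|\le|z|^3/6$. They give

$$\sum_i\langle R_i^{\rm f}\rangle\ge N-\tfrac\hbar4\operatorname{Tr}(\Omega^{-1}+\Omega-2)-CN\kappa^{3/2}.\tag{S9}$$

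The transverse correlations are

$$\langle T_i^{\rm f}T_j^{\rm f}\rangle=\tfrac\hbar2\delta_{ij}\langle\cos^2\varphi_i\rangle+\langle\sin\varphi_i\sin\varphi_j\rangle.\tag{S10}$$

We have $\sum_i\langle(\sin\varphi_i-\varphi_i)^2\rangle\le CN\gamma^6$. Together with (S1) and Cauchy–Schwarz, this yields

$$\langle T^{{\rm f}\,T}(1-K)T^{\rm f}\rangle\ge\tfrac\hbar2\operatorname{Tr}\big[(1-K)\Omega^{-1}\big]-CN\gamma^4.\tag{S11}$$

Reversing all of $T,Z,q,\pi$ preserves the initial state and both unitaries. The terms of $W$ that mix $R$ and $T$ therefore have zero expectation. Since $s/\sqrt N$ is a unit vector in the span of the patterns, the purely radial part of $W$ is at least $(\sum_iR_i)^2/N\ge2\sum_iR_i-N$. From (S9) and (S11), the final state has

$$\langle W\rangle\ge N+\hbar\operatorname{Tr}\big[1-\tfrac12(\Omega+K\Omega^{-1})\big]-C\gamma\hbar p.$$

The matrix $\frac12(\Omega+K\Omega^{-1})$ differs from $\sqrt K$ on at most $p$ eigenvalues, by at most $\gamma/2$ on each. Thus $\langle H\rangle\le\mathcal E(s)+C\gamma\hbar p$.

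**Overlap.** Write
$$m-m(s)=N^{-1}\sum_i\big[(\xi_i\cdot s_i)(R_i-1)+(\xi_i\cdot t_i)T_i\big].$$
The radial part is bounded in absolute value by $N^{-1}\sum_i(1-R_i)\le2$, whose final expectation is $O(\gamma^2)$ by (S9). Equation (S10) bounds the second moment of the transverse part by $\hbar/2N+\gamma^2$. Hence $\langle(m-m(s))^2\rangle\le C\gamma^2$.

Choose smooth real functions of $m-m(s)$ with $f_1^2+f_2^2=1$. Take $f_1=1$ on $[-\delta/2,\delta/2]$ and $f_2=1$ outside $[-\delta,\delta]$. Then $\langle f_1^2\rangle\ge1-C_\delta\gamma^2$, and

$$\sum_kf_kHf_k=H-\tfrac12\sum_k[f_k,[f_k,H]].$$

The Fourier representations of $f_1$ and $1-f_2$ bound the last term in norm by
$$C_\delta\|[m,[m,H]]\|\le C_\delta\hbar^2/N\le C_\delta\kappa\hbar p.$$

By Proposition 1 with $f=0$, the operator $H'=H+N/2+C\hbar p$ is nonnegative. Its expectation in our state is $O(\hbar p)$. We may therefore discard $f_2H'f_2$, apply $f_1$ to the state and normalize, at an energy cost of at most $C_\delta\gamma^2\hbar p$. The resulting state lies in the required window, which proves (7). ∎

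## III. GEOMETRY OF THE PATTERNS

We prove Lemma 3. Let $\Xi$ be the $N\times(p/2)$ sign matrix of the $x$ patterns, with rows $\eta_i$. Let $P$ project onto its column space, and let $P'$ be the independent analogue for the $y$ patterns.

We use two standard facts about matrices of independent uniform signs.

- If the ratio of columns to rows is bounded away from one, all singular values lie in $[c\sqrt N,C\sqrt N]$, except with probability at most $Ce^{-cN}$. The constants depend only on that bound [17].
- If the ratio tends to $a<1$, the extreme singular values of $\Xi/\sqrt N$ tend to $1\pm\sqrt a$. The Marchenko–Pastur law gives $\operatorname{Tr}(\Xi^T\Xi)^{-1}\to a/(1-a)$ and $N\operatorname{Tr}(\Xi^T\Xi)^{-2}\to a/(1-a)^3$ [18].

The first fact gives linear independence.

**Delocalization and part (i).** Set $b=a(1-a)$. Define matrices with zero diagonal by
$$\Delta_{ij}=P_{ij}^2-b/N,\qquad\Delta'_{ij}=P_{ij}P'_{ij}\qquad(i\ne j).$$
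We claim that, in probability,

$$\max_i|P_{ii}-a|\to0,\qquad\|\Delta\|\to0,\qquad\|\Delta'\|\to0.\tag{S12}$$

Let $I=\{1,2,3,4\}$ and $\Gamma=(\sum_{j\notin I}\eta_j\eta_j^T)^{-1}$. We may assume $\|\Gamma\|\le C/N$. The exceptional event is exponentially unlikely and $|P_{ij}|\le1$, so it does not affect the moments below.

The Woodbury identity gives $1-P_{II}=(1+Y)^{-1}$, where $Y_{ij}=\eta_i^T\Gamma\eta_j$ and $Y\ge0$. Since $\|\Gamma\|_F=O(N^{-1/2})$, we have $Y_{ij}=\delta_{ij}\operatorname{Tr}\Gamma+O(N^{-1/2})$ in every $L^k$. Replacing $I$ by another set of four rows changes $\operatorname{Tr}\Gamma$ by $O(1/N)$. A union bound now proves the first limit in (S12), and hence delocalization.

Expanding the inverse shows that, for distinct $i,j\in I$,
$$\sqrt NP_{ij}=(1-a)^2\sqrt N\,\eta_i^T\Gamma\eta_j+o(1)$$
in every $L^k$, with all moments bounded. Terms with a repeated index therefore contribute $O(1/N)$ to $\mathbb E\operatorname{Tr}\Delta^4$. It remains to estimate $N^4\,\mathbb E[\Delta_{12}\Delta_{23}\Delta_{34}\Delta_{41}]$.

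Put $k=(1-a)^2\sqrt N\,\Gamma\eta_2$ and $l=(1-a)^2\sqrt N\,\Gamma\eta_4$. Averaging the leading term over $\eta_1$ and $\eta_3$ produces the square of

$$(|k|^2-b)(|l|^2-b)+2(k\cdot l)^2-2\sum_\mu k_\mu^2l_\mu^2.$$

This quantity is bounded and tends to zero in probability. Indeed, $|k|^2$ and $|l|^2$ tend to $b$, $k\cdot l$ tends to zero, and the last sum has expectation $O(1/N)$. For $\Delta'$, the corresponding quantity is $(k\cdot l)(k'\cdot l')$, which also tends to zero. Both fourth moments vanish, proving (S12).

Now $(UU^T)_{ij}=P_{ij}x_ix_j+P'_{ij}y_iy_j$. By (S12) and its analogue for $P'$, the following hold uniformly in $s$, up to $o(N)$:

$$\operatorname{Tr}M=aN,\qquad\operatorname{Tr}M^2=a^2N+b\,[w^2+(1-w)^2]N,$$
$$\operatorname{Tr}MM_0=\operatorname{Tr}M_0^2=a\,[w^2+(1-w)^2]N.$$

These identities give (i). In the remaining parts we treat $x$ patterns; the argument for $y$ patterns exchanges $w$ and $1-w$.

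**Part (ii).** Choose $\delta\le1/10$ small, and apply the first random-matrix fact after deleting any set $D$ of at most $3\delta N$ rows. A union bound shows that every vector in the range of $P$ has at least a fraction $c_1>0$ of its squared norm outside $D$. Equivalently,

$$|(1-P)z|^2\ge c_1|z|^2\qquad\text{whenever }|\operatorname{supp}z|\le3\delta N.\tag{S13}$$

Choose $0<\epsilon\le\delta/2$ with $4\epsilon^2<c_1\delta$. Suppose that $m(s)\in[1-5\delta,1-\delta]$ and $|s-\Pi s|^2\le\epsilon^2N$. Cauchy–Schwarz gives $w\ge m(s)^2\ge1/4$.

Assume that $1-w\le\epsilon^2$. The sign vector $\tilde x$ of $x$ then satisfies $|\tilde x-x|\le\epsilon\sqrt N$, so $|(1-P)\tilde x|^2\le4\epsilon^2N$. It also differs from the pattern on between $\delta N/4$ and $3\delta N$ sites. Applying (S13) to that difference gives $|(1-P)\tilde x|^2\ge c_1\delta N$, a contradiction. Hence (ii) holds with $c=\epsilon^2/4$.

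**Part (iii).** Fix a small $\epsilon>0$. For $z\in\mathbb R^p$ with $|z|\le2$, put
$$\beta_i(z)=\sum_\mu z_\mu\xi_i^\mu,\qquad J(z)=\frac1N\sum_i\big||\beta_i(z)|-1\big|.$$

The summands are independent and uniformly sub-Gaussian, so $|J-\mathbb EJ|\le\epsilon$ except with probability $2e^{-c\epsilon^2N}$. For small $\alpha$, this holds simultaneously on an $\epsilon$-net of size at most $(6/\epsilon)^p$. The normalized pattern matrix then also has singular values within $\epsilon$ of one. Thus $J$ is 2-Lipschitz and $\mathbb EJ$ is 1-Lipschitz, which gives $|J-\mathbb EJ|\le4\epsilon$ throughout the ball.

Suppose $|s-\Pi s|\le\epsilon\sqrt N$, and write $\Pi s=\beta(z)$. Then $|z|\le2$ and $J(z)\le\epsilon$. Hold $z$ fixed and let $\beta$ be the vector formed from it with fresh signs. We have $\mathbb E\big||\beta|-1\big|\le5\epsilon$. By Cauchy–Schwarz,

$$\operatorname{Var}|\beta|^2\le\mathbb E(|\beta|^2-1)^2\le\big(\mathbb E\big||\beta|-1\big|\big)^{1/2}\big(\mathbb E(|\beta|+1)^7\big)^{1/2}\le C\sqrt\epsilon.$$

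Direct expansion gives $\operatorname{Var}|\beta|^2=2\sum z_\mu^2z_\nu^2$, summed over ordered pairs of distinct patterns along the same axis. For the $x$ pattern with index $\mu$, we have $m(s)=z_\mu+O(\epsilon)$. Also $w=\sum_\nu z_\nu^2+O(\epsilon)$, with the sum over $x$ patterns. Therefore

$$0\le m(s)^2\big(w-m(s)^2\big)\le C\sqrt\epsilon.$$

Either $m(s)$ is close to zero or $|m(s)|$ is close to $\sqrt w$. Since $g\ge0$, $g(0)=0$ and $g$ is uniformly continuous, (iii) follows. ∎

**An explicit Hebbian example.** For $N=2^{4k}$, the dual BCH construction gives $2^k-1$ sign vectors whose entries at a uniformly random site are unbiased and 8-wise independent [19]. Use $p=2^k-2$ of them, half along each axis. The patterns are orthogonal, so for qubits Eq. (1) is the Hamiltonian of Ref. [3] up to a constant.

Here $M-M_0$ has zero diagonal. The products $\eta^\mu\eta^\nu$ with $\mu<\nu$ are orthonormal under the site average, so Bessel's inequality gives $\|M-M_0\|_F^2\le2$. The proof of (iii) applies with the site average in place of $\mathbb E$, without a net, because it uses only moments up to order eight. These are the only inputs from Lemma 3 to Theorem 4, and $\kappa\to0$. Hence (8) holds for these networks for all sufficiently large $k$.
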